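# Random tilts and Goldstein flatness in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein flatness is the failure of a growth condition associated with fast convergence of Goldstein subgradient methods. At minimizers of semi-algebraic objectives, it is known to disappear under almost every linear perturbation, or tilt. We ask whether tilting works without semi-algebraicity. For piecewise $\mathcal C^2$ functions it does, with no assumption on the active gradients. For convex functions it can fail completely: we construct a $\mathcal C^1$ convex function on the plane that is Goldstein flat under every tilt. Maxima of smoothly parametrized families lie in between. With analytic data, the growth constant falls below $\alpha$ with probability $O(\alpha)$. With $\mathcal C^\infty$ data, the Goldstein modulus almost surely grows with every exponent larger than one, and yet flatness can have probability arbitrarily near one, even under strong convexity.

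**Key words:** Goldstein subgradients, generic properties, piecewise smooth, semi-infinite optimization, Sard's theorem

**AMS Subject Classification:** 49J52, 90C31, 90C34, 90C56

## 1 Introduction: tilts and generic growth

A standard remedy for a degenerate minimizer is to perturb the objective. Given a locally Lipschitz function $f\colon\mathbf R^n\to\mathbf R$, each *tilt* $v\in\mathbf R^n$ produces a function $f_v=f-\langle v,\cdot\rangle$. If $f$ is convex, then for almost every $v$, any minimizer $\bar x$ of $f_v$ is unique and nondegenerate [6], and for some $\kappa>0$ satisfies
$$f_v(x)-f_v(\bar x)\ge\kappa|x-\bar x|^2\qquad\text{for all $x$ near }\bar x. \tag{1}$$

Methods that step along convex combinations of nearby gradients [8, 17, 2] appear to need more than this quadratic growth. The *Goldstein modulus* $\Gamma f(x)$ of Kong and Lewis [10] is the infimum of those $\epsilon>0$ for which some convex combination of Clarke subgradients at points of the closed ball $B_\epsilon(x)$ has norm less than $\epsilon$. It vanishes at Clarke critical points. We say that it *grows with exponent $p$* at $\bar x$ if, for some $\alpha>0$,
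$$\Gamma f(x)\ge\alpha|x-\bar x|^p\qquad\text{for all $x$ near }\bar x. \tag{2}$$

The convergence analysis in [10] rests on linear growth, the case $p=1$. Lewis and Pirani [11] call its failure *Goldstein flatness*. They exhibit three convex functions that grow quadratically but are flat, and on each they observe slow convergence of a restarted Goldstein-type method. Their examples, however, depend on the tilt.

**Example 1.1 (A circle of flat tilts).** The function $f(x)=\frac12|x|^2+|x|-x_1$ on $\mathbf R^2$ is flat at its minimizer [11, Example 2.4]. By rotation, so is $f_v$ whenever $|v+(1,0)|=1$. For $v$ inside this circle the minimizer is sharp, and for $v$ outside it $f_v$ is smooth and strongly convex around its minimizer. Neither case is flat.

Is flatness always such an accident? Our aim is to determine, for the classes of objectives appearing in [11], how much growth a random tilt provides.

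### Contributions

We call the maximum of a smoothly parametrized family of functions an *envelope* (Definition 4.1). The following table summarizes the answer. The constant $N$ depends only on the numbers of variables and parameters.

| Objective | Exponent in (2), for almost every tilt | Further information |
|---|---|---|
| Piecewise $\mathcal C^2$ | $1$ (Theorem 3.3) | Needs no regularity or convexity |
| Analytic envelope | $1$ (Theorem 4.5) | Constant $\alpha$ fails with probability $O(\alpha)$ |
| $\mathcal C^\infty$ envelope | Every $p>1$ (Theorem 4.4) | Sharp: $p=1$ can fail (Theorem 6.1) |
| $\mathcal C^r$ envelope, $r>2N$ | Every $p>\frac r{r-N}$ (Theorem 4.4) | Every $p<\frac r{r-1}$ can fail (Theorem 6.1) |
| Convex | $2$ (Proposition 2.2) | Sharp, and every tilt can be flat (Theorem 6.2) |

For finite $r$, we thus locate the best exponent as $1+\Theta(1/r)$, but do not determine its exact value.

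### Organization

Section 2 reviews earlier work and records what classical theory gives for convex functions. Sections 3 and 4 prove the positive results, for piecewise smooth functions and envelopes respectively. Section 5 builds a family of convex functions from staircases. Section 6 uses that family to prove the main negative results.

## 2 Flatness and generic tilts

We recall the definition from [11].

**Definition 2.1.** A locally Lipschitz function $f$ is *Goldstein flat* at $\bar x$ if there exist a unit vector $d$, scalars $0<\tau_k\downarrow0$ and $\epsilon_k=o(\tau_k)$, and convex combinations $y_k$ of gradients at points of $B_{\epsilon_k}(\bar x+\tau_kd)$ with $|y_k|<\epsilon_k$.

This property is equivalent to the failure of linear growth [11, Appendix B], and it forces $\bar x$ to be Clarke critical.

Two kinds of results exclude flatness at minimizers. The first concerns individual piecewise $\mathcal C^2$ functions. It assumes either strong convexity [11, Theorem 4.6], or quadratic growth and a regularity condition on the active gradients [11, Theorem 7.2]. The second, due to Davis and Jiang [2] and Kong and Lewis [10, Section 9], applies to almost every tilt of a semi-algebraic function. It relies on stratification, and on the generic active manifolds of Drusvyatskiy, Ioffe and Lewis [5].

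For general convex functions, Alexandrov's theorem gives the following baseline. Estimates like the one in part (i) are studied by Gebken [7].

**Proposition 2.2 (Convex functions).** *Consider a convex function $f\colon\mathbf R^n\to\mathbf R$.*

*(i) For almost every $v$, at any minimizer of $f_v$, property (1) holds and $\Gamma f_v$ grows with exponent $2$.*

*(ii) If $f$ is strongly convex, then the tilts $v$ for which $f_v$ is not flat at its minimizer do not form a null set.*

**Proof.** See Appendix A. $\Box$

Some generic properties are already known to need semi-algebraicity. The introduction of [5] describes a convex function on $\mathbf R$ whose subdifferential is not strongly regular under any tilt. Such examples do not settle our question. For convex functions of one variable, (1) rules out flatness, because gradients on one side of the minimizer cannot cancel.

## 3 Piecewise smooth functions

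A continuous function $f$ is *piecewise $\mathcal C^2$* if, around each point, it is a selection of finitely many $\mathcal C^2$ functions $f_i\colon\mathbf R^n\to\mathbf R$. Such a function is locally Lipschitz. Wherever it is differentiable, $\nabla f(x)=\nabla f_i(x)$ for some $i$ with $f_i(x)=f(x)$ [11, Propositions 4.2 and 4.4].

One might hope that a random tilt restores the gradient regularity of [11]. It need not.

**Example 3.1 (Persistent irregularity).** Let $\phi\ge0$ be a $\mathcal C^\infty$ function on $\mathbf R$ whose zero set is a Cantor set $K$ of positive measure, and define
$$f(x)=\tfrac12x_1^2+\max\{|x_2|,\phi(x_1)\}.$$
For every $v\in K\times(-1,1)$, the minimizer of $f_v$ is $(v_1,0)$. The active gradients there are $(0,0)$, $(0,1)$ and $(0,-1)$, which form the irregular list in [11, Example 5.5].

We instead apply Sard's theorem to Lagrangian gradients. This idea goes back at least to Spingarn and Rockafellar [14], who perturb the constraints as well. Since we perturb only the objective, we must also handle redundant pieces, which the following standard observation allows. A first-order theory of piecewise smooth functions without stratification appears in [15].

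**Lemma 3.2.** *Let $\phi$ be a $\mathcal C^2$ function on a $\mathcal C^2$ manifold $\mathcal M\subset\mathbf R^n$ of positive dimension. Outside a null subset of $\mathcal M$, every zero $x$ of $\phi$ satisfies $\phi(z)=o(|z-x|^2)$ as $z\to x$ in $\mathcal M$.*

**Proof.** Work in a chart. The zeros of a $\mathcal C^1$ function at which its gradient is nonzero form a hypersurface, and hence a null set. Apply this fact to $\phi$ and to each of its partial derivatives. $\Box$

**Theorem 3.3 (Tilting piecewise smooth functions).** *If a continuous function $f\colon\mathbf R^n\to\mathbf R$ is piecewise $\mathcal C^2$, then for almost every $v$, the function $f_v$ is not Goldstein flat at any point.*

**Proof.** By a countable covering, it suffices to consider points in an open set $U$ on which $f$ is a selection of $\mathcal C^2$ functions $f_i$, for $i$ in a finite set $I$.

We first describe the exceptional tilts. For $J\subset I$ with $1\le|J|\le n$, let $\mathcal M_J$ be the set of points where the functions $f_j$, for $j\in J$, have equal values and affinely independent gradients. If nonempty, it is a $\mathcal C^2$ manifold of dimension $n+1-|J|$. Let $\Lambda_J=\{\mu\in\mathbf R^J:\sum_j\mu_j=1\}$, and define
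$$P_J\colon\mathcal M_J\times\Lambda_J\to\mathbf R^n,\qquad P_J(x,\mu)=\sum_{j\in J}\mu_j\nabla f_j(x).$$
This is a $\mathcal C^1$ map between $n$-dimensional manifolds, so its critical values form a null set.

Let $Z_J\subset\mathcal M_J$ be the union of the null sets given by Lemma 3.2 for the functions $f_i-f_j$, where $i\in I$ and $j\in J$. The image $P_J(Z_J\times\Lambda_J)$ is also null. Fix a tilt $v$ that, for every $J$, avoids both this image and the critical values.

Suppose that $f_v$ satisfies Definition 2.1 at $\bar x\in U$. Each gradient of $f$ is the gradient of an active piece, and each $\nabla f_i$ is locally Lipschitz. After taking a subsequence, we therefore obtain a set $I'\subset I$ and convex weights $\lambda^k\to\lambda$ on $I'$ such that
$$\sum_{i\in I'}\lambda_i^k\nabla f_i(\bar x+\tau_kd)=v+O(\epsilon_k),$$
and such that each $f_i$, for $i\in I'$, agrees with $f$ somewhere in each ball $B_{\epsilon_k}(\bar x+\tau_kd)$. Writing $g_i=\nabla f_i(\bar x)$ and $H_i=\nabla^2f_i(\bar x)$, we deduce
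$$\sum_{i\in I'}\lambda^k_i(g_i-v)+\tau_k\sum_{i\in I'}\lambda_i^kH_id=o(\tau_k). \tag{3}$$
In particular, $v=\sum_i\lambda_ig_i$.

For $i\in I'$ we have $f_i(\bar x+\tau_kd)=f(\bar x+\tau_kd)+o(\tau_k)$. Hence $f_i(\bar x)=f(\bar x)$, and $\langle g_i,d\rangle$ is independent of $i\in I'$. Thus $d$ lies in the subspace
$$T=\{g_i-g_{i'}:i,i'\in I'\}^\perp.$$
Each vector $g_i-v$, for $i\in I'$, is orthogonal to $T$. Projecting (3) onto $T$ and dividing by $\tau_k$ therefore shows
$$\sum_{i\in I'}\lambda_iH_id\in T^\perp. \tag{4}$$
(This condition is analogous to criticality of a Lagrange multiplier [9].)

Choose $J\subset I'$ indexing an affine basis for the affine hull of $\{g_i:i\in I'\}$. Since $T\ne\{0\}$, we have $|J|\le n$. The manifold $\mathcal M_J$ contains $\bar x$, with tangent space $T$, and $v=P_J(\bar x,\mu)$ for some $\mu\in\Lambda_J$. By our choice of $v$, we know $\bar x\notin Z_J$. The function
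$$q=\sum_{i\in I'}\lambda_if_i-\sum_{j\in J}\mu_jf_j$$
consequently satisfies $q(z)=o(|z-\bar x|^2)$ on $\mathcal M_J$. Since also $\nabla q(\bar x)=0$, the bilinear form $\nabla^2q(\bar x)$ vanishes on $T\times T$.

From (4) we now deduce $\sum_j\mu_jH_jd\in T^\perp$. Hence some $\xi\in\mathbf R^J$ with $\sum_j\xi_j=0$ satisfies
$$\sum_j\mu_jH_jd+\sum_j\xi_jg_j=0.$$
The derivative of $P_J$ at $(\bar x,\mu)$ thus annihilates the nonzero tangent vector $(d,\xi)$. This makes $v$ a critical value, a contradiction. $\Box$

## 4 Smooth envelopes

We next allow a continuum of pieces.

**Definition 4.1.** A function $f\colon\mathbf R^n\to\mathbf R$ is a *$\mathcal C^r$ envelope with $m$ parameters* if, around each point,
$$f(x)=\max_{\theta\in[0,1]^m}F(x,\theta) \tag{5}$$
for some $\mathcal C^r$ function $F\colon\mathbf R^n\times\mathbf R^m\to\mathbf R$. Analytic envelopes are defined likewise.

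The largest eigenvalue of a smooth symmetric-matrix-valued map is an envelope, as are all three flat examples in [11]. Unlike the definition of lower-$\mathcal C^r$ functions [13], this one requires smoothness in $\theta$.

Suppose for now that (5) holds on all of $\mathbf R^n$, with $r\ge2$. After replacing each coordinate $\theta_l$ by $\sin^2(\pi\theta_l/2)$, we can assume that every maximizer in (5) also maximizes over $\mathbf R^m$, and hence satisfies $\nabla_\theta F(x,\theta)=0$. The Clarke subdifferential $\partial f(x)$ is the convex hull of the gradients $\nabla_xF(x,\theta)$ at these maximizers [1].

We compare two approximate critical points through the difference of their Lagrangians. For $z=(\lambda_1,\dots,\lambda_n,\theta^0,\dots,\theta^n)$, with $\lambda_i\in\mathbf R$ and $\theta^i\in\mathbf R^m$, set $\lambda_0=1-\sum_{i\ge1}\lambda_i$ and
$$\mathcal L(x,z)=\sum_{i=0}^n\lambda_iF(x,\theta^i).$$
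Let $N=4n+2m(n+1)$. For $w=(b,\bar x,z,\bar z)\in\mathbf R^N$, define
$$\Phi(w,v)=\mathcal L(\bar x+b,z)-\mathcal L(\bar x,\bar z)-\langle v,b\rangle.$$
Notice that $\partial\Phi/\partial v_j=-w_j$ for $j=1,\dots,n$.

**Lemma 4.2.** *For each $R\ge1$ there is a constant $C$ with the following property. If $\bar x\in[-R,R]^n$ is critical for $f_v$, and*
$$\Gamma f_v(x)<\epsilon,\qquad|x-\bar x|^2\le\epsilon\le1,$$
*then some $w\in[-R,R]^N$ with $(w_1,\dots,w_n)=x-\bar x$ satisfies*
$$|\Phi(w,v)|+|\nabla_w\Phi(w,v)|\le C\epsilon.$$

**Proof.** By Carathéodory's theorem, there are convex weights $\lambda_0,\dots,\lambda_n$, points $x^i\in B_\epsilon(x)$, and maximizers $\theta^i\in[0,1]^m$ of $F(x^i,\cdot)$ such that
$$\Big|\sum_i\lambda_i\nabla_xF(x^i,\theta^i)-v\Big|<\epsilon.$$
Since $f$, $F$ and $\nabla F$ are locally Lipschitz, we have $F(x,\theta^i)=f(x)+O(\epsilon)$ and $\nabla_\theta F(x,\theta^i)=O(\epsilon)$. The corresponding vector $z$ therefore satisfies
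$$\mathcal L(x,z)=f(x)+O(\epsilon),\qquad\nabla_x\mathcal L(x,z)=v+O(\epsilon),\qquad\nabla_z\mathcal L(x,z)=O(\epsilon).$$
Since $\Gamma f_v(\bar x)=0$, the same estimates hold at $\bar x$ for some $\bar z$. With $w=(x-\bar x,\bar x,z,\bar z)$, we obtain $\nabla_w\Phi=O(\epsilon)$ and $\Phi=f_v(x)-f_v(\bar x)+O(\epsilon)$.

Finally, Taylor's theorem and the bound $|x-\bar x|^2\le\epsilon$ give
$$f(\bar x)\ge\mathcal L(\bar x,z)=f(x)+\langle v,\bar x-x\rangle+O(\epsilon).$$
Exchanging the roles of the two points shows $f_v(x)-f_v(\bar x)=O(\epsilon)$. $\Box$

When $\epsilon$ is much smaller than $|x-\bar x|$, the function $\Phi$ is thus small but varies comparatively quickly with $v$. This can happen for many tilts only if $w$ oscillates rapidly with $v$. The next result limits such oscillation. It concerns *globally subanalytic* sets, which include semi-algebraic sets, and subsets of a compact box defined by finitely many inequalities between functions analytic on the whole space.

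**Lemma 4.3 (Tame selections).** *For any globally subanalytic set $A\subset\mathbf R^s\times[-R,R]\times\mathbf R^N$, there is a constant $K$ such that the following holds for every $c\in\mathbf R^s$. Apart from finitely many points, the set*
$$\{t:(c,t,w)\in A\text{ for some }w\}$$
*is a union of at most $K$ open intervals. Each interval carries a $\mathcal C^1$ map $w(\cdot)$ with $(c,t,w(t))\in A$. The coordinates of this map are monotone, and satisfy $|w_i(t)|\le K|w_i(t')|$ for all $t,t'$ in the middle third of the interval.*

**Proof.** See Appendix B. $\Box$

We will use these selections as follows. Consider a $\mathcal C^1$ function $\Psi(w,v)$ with $\partial\Psi/\partial v_j=-w_j$. Let $t=v_j$ range over a compact interval $D$, with the other coordinates of $v$ fixed. Suppose that a $\mathcal C^1$ path $w(t)$ lies in a cube of side $h$, has monotone coordinates, and satisfies $w_j(t)\ne0$ throughout. The path then has length at most $Nh$, and $w_j$ has constant sign. Integrating the identity $\frac d{dt}\Psi=\langle\nabla_w\Psi,w'\rangle-w_j$ gives
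$$\int_D|w_j(t)|\,dt\le2\max|\Psi|+Nh\max|\nabla_w\Psi|, \tag{6}$$
where the maxima are taken along the path.

To pass from polynomial to smooth data, we use local Taylor approximation, following Yomdin's approach to Sard's theorem [16].

**Theorem 4.4 (Nearly linear growth).** *Let $f$ be a $\mathcal C^r$ envelope with $m$ parameters, where $2N<r<\infty$. For almost every $v$, at every critical point of $f_v$, the modulus $\Gamma f_v$ grows with every exponent $p>r/(r-N)$. For $\mathcal C^\infty$ envelopes, the same holds with every exponent $p>1$.*

**Proof.** The second claim follows from the first. Since $\Gamma f_v(x)\le|x-\bar x|$ when $\bar x$ is critical, growth at $\bar x$ is a local property. By a countable covering, we can thus assume that (5) holds globally. It also suffices to fix $p\in(r/(r-N),2)$ and $R\ge1$, and to consider tilts and critical points in $[-R,R]^n$.

For $0<\tau\le1$, let $E_\tau$ be the set of these tilts for which some such critical point $\bar x$ and some point $x$ satisfy
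$$\tau/2\le|x-\bar x|\le\tau,\qquad\Gamma f_v(x)<|x-\bar x|^p.$$
Set $\epsilon=\tau^p$ and $h=\epsilon^{1/r}$, and cover $[-R,R]^N$ by $O(h^{-N})$ cubes $Q$ of side $h$. On each cube, form $\Psi_Q$ from $\Phi$ by replacing the term $\Phi(w,0)$ by its Taylor polynomial of degree $r-1$ at the center. This changes values by $O(h^r)$ and gradients by $O(h^{r-1})$.

By Lemma 4.2, for each $v\in E_\tau$ there are a cube $Q$, an index $j\le n$, and a point $w$ with
$$w\in Q,\qquad|w_j|\ge\frac{\tau}{2\sqrt n},\qquad|\Psi_Q(w,v)|\le C'\epsilon,\qquad|\nabla_w\Psi_Q(w,v)|\le\frac{C'\epsilon}h, \tag{7}$$
where $C'$ is independent of $\tau$ and $Q$.

Fix $j$, and put $t=v_j$. Collect into a parameter $c$ the other coordinates of $v$, the cube, the polynomial coefficients, and the three bounds in (7). Then (7) describes a single semi-algebraic set of triples $(c,t,w)$, so the constant $K$ in Lemma 4.3 is independent of $\tau$ and $Q$. By (6), each of the resulting intervals has length $O(\epsilon/\tau)$.

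Fubini's theorem now shows that, for each $Q$ and $j$, the tilts in $[-R,R]^n$ for which (7) is solvable have measure $O(\epsilon/\tau)$. Hence $E_\tau$ has outer measure
$$O(h^{-N}\epsilon/\tau)=O\big(\tau^{\,p(1-N/r)-1}\big).$$
The exponent is positive. By the Borel–Cantelli lemma, almost every tilt lies in only finitely many of the sets $E_{2^{-k}}$, and the result follows. $\Box$

Analytic data need no approximation, and we can treat all scales at once. We obtain a quantitative counterpart to the generic results of [2, 10].

**Theorem 4.5 (A tail bound for the growth constant).** *Suppose that (5) holds on $\mathbf R^n$ with $F$ analytic, and fix $R\ge1$. There is a constant $C$ such that, for each $\alpha\in(0,1)$, all tilts $v\in[-R,R]^n$ outside a set of measure at most $C\alpha$ have the following property. Every critical point $\bar x\in[-R,R]^n$ of $f_v$ satisfies*
$$\Gamma f_v(x)\ge\alpha|x-\bar x|\qquad\text{for all }x\in B_\alpha(\bar x).$$

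**Proof.** If the property fails, then Lemma 4.2 applies with $\epsilon=\alpha|x-\bar x|>0$. For a fixed constant $C'$, some $j\le n$ and $w\in[-R,R]^N$ therefore satisfy
$$w_j\ne0,\qquad|\Phi(w,v)|\le C'\alpha|w_j|,\qquad|\nabla_w\Phi(w,v)|\le C'\alpha|w_j|.$$
These conditions define a globally subanalytic set of triples $(\alpha,v,w)$. Apply Lemma 4.3 with $t=v_j$, treating $\alpha$ and the other coordinates of $v$ as parameters.

Let $D$ be the closed middle third of one of the resulting intervals, and let $M=\max_D|w_j|>0$. Inequality (6) gives
$$\frac MK\,\mathrm{length}(D)\le(2+2NR)\,C'\alpha M.$$
Each interval thus has length $O(\alpha)$, and Fubini's theorem completes the proof. $\Box$

## 5 Sums of staircases

We turn to counterexamples. As in the one-dimensional example of [5], we work with the Fenchel conjugate, whose subdifferential sends each tilt to the corresponding minimizers. Our building block is the monotone map
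$$y\mapsto(0,y_2)+\tau\Big\lfloor\frac{\eta y_1+y_2}h\Big\rfloor(\eta,1)\qquad(y\in\mathbf R^2),$$
with $\eta$ small. Along a suitable line, its second coordinate is a sawtooth of height $\tau$, while its first coordinate advances only $\eta\tau$ per tooth. Two tilts a period apart thus have almost the same minimizer, while a tilt between them can have a comparatively distant one. We superimpose such maps at many scales.

Fix $r\in\{2,3,\dots,\infty\}$. Set $r_k=r$ if $r$ is finite, and $r_k=k+1$ otherwise. We call a function $\omega\colon(0,1)\to(0,\infty)$ an *$r$-gauge* if, for every $k\ge1$,
$$\omega(t)\big/t^{\,r_k/(r_k-1)}\to\infty\qquad\text{as }t\downarrow0.$$
For example, $t^2\log(1/t)$ is a $2$-gauge, and $t/\log(1/t)$ is an $\infty$-gauge. Given an $r$-gauge, we aim for the property
$$\liminf_{x\to\bar x,\;x\ne\bar x}\ \frac{\Gamma f_v(x)}{\omega(|x-\bar x|)}=0. \tag{8}$$
Replacing $\omega(t)$ by $\min\{\omega(t),t\}$, we can assume that (8) implies flatness.

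We choose the data recursively, for $k=1,2,\dots$. First choose $\beta_k\in(0,\frac12]$, a nondecreasing function $S_k\colon\mathbf R\to\mathbf R$, and a scalar $\nu_k$, such that
$$S_k(t+1)=S_k(t)+1\ \text{ for all }t,\qquad S_k(t)=\lfloor t\rfloor\ \text{ if }\operatorname{dist}(t,\mathbf Z)\ge\beta_k/2,$$
$$0<\nu_k\le2^{-k}\min\{1,\epsilon_1,\dots,\epsilon_{k-1}\}. \tag{9}$$
We specify these choices further in Section 6. Next, set
$$\ell_k=\tfrac1{10}\min\{1,\beta_1h_1,\dots,\beta_{k-1}h_{k-1}\}.$$
Finally, choose $h_k\in(0,\ell_k]$ with $1/h_k$ an integer, and define
$$\eta_k=h_k/\ell_k,\qquad\tau_k=\nu_kh_k^{r_k-1},\qquad\epsilon_k=\eta_k\tau_k,\qquad a_k=(\eta_k,1).$$
The ratio $\epsilon_k/\tau_k^{r_k/(r_k-1)}$ does not depend on $h_k$. We can therefore take $h_k$ so small that
$$k\epsilon_k\le\omega(t)\qquad\text{for all }t\in[\tau_k/5,\tau_k]. \tag{10}$$
Notice that $\epsilon_k\le\tau_k\le h_k\le\ell_k\to0$ and $|a_k|\le\sqrt2$.

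Define convex functions $\psi_k$ on $\mathbf R^2$, along with subgradients $G_k(y)\in\partial\psi_k(y)$, by
$$\psi_k(y)=\tau_k\int_0^{\langle a_k,y\rangle}S_k(u/h_k)\,du,\qquad G_k(y)=\tau_kS_k\big(\langle a_k,y\rangle/h_k\big)\,a_k.$$
Since $|S_k(t)-t|\le2$, we have $|G_k(y)|\le\nu_k(2|y|+3)$. The series
$$g(y)=\tfrac12y_2^2+\sum_k\psi_k(y),\qquad G(y)=(0,y_2)+\sum_kG_k(y)$$
therefore converge locally uniformly, and $G(y)\in\partial g(y)$. Moreover, (9) ensures that, uniformly on bounded sets,
$$\sum_{j>k}|G_j(y)|=o(\epsilon_k)\qquad\text{as }k\to\infty. \tag{11}$$

**Proposition 5.1.** *The conjugate $f=g^*$ is finite, convex and $\mathcal C^1$. Every $v$ satisfies $\operatorname{argmin}f_v=\partial g(v)$ and $\nabla f(G(v))=v$.*

**Proof.** The function $\frac12y_2^2+\psi_1(y)$ differs from a positive definite quadratic form by $O(|y|)$. The rest of $g$ has an affine minorant. Hence $g$ grows superlinearly, so $f$ is finite.

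If $g$ were affine on a nontrivial segment, then so would be each of its convex summands. The quadratic term forces the segment to be horizontal. But $\psi_k$ is not affine on any horizontal segment longer than $h_k/\eta_k=\ell_k$, and $\ell_k\to0$. Thus $g$ is strictly convex, so $f$ is $\mathcal C^1$ [13, Chapter 11]. The remaining claims hold because $\partial f$ and $\partial g$ are inverse mappings. $\Box$

We exclude tilts near the edges of the steps, using the sets
$$A_k=\big\{v:\operatorname{dist}\big(\langle a_k,v\rangle/h_k,\mathbf Z\big)<\beta_k\big\}.$$
Since $1/h_k$ is an integer, $A_k$ meets each vertical unit segment in length $2\beta_k$. It therefore meets each translate of $[0,1]^2$ in area $2\beta_k$.

**Proposition 5.2 (Flatness away from the edges).** *Suppose that $v$ lies in only finitely many of the sets $A_k$, and that each map $G_j$ is constant near $v$. Then property (8) holds at the minimizer $\bar x=G(v)$.*

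**Proof.** For all large $k$, the maps $G_1,\dots,G_{k-1}$ are constant on $B_{3\ell_k}(v)$. For indices $j<k$ with $v\notin A_j$, this follows from the inequality $3\ell_k|a_j|/h_j<\beta_j/2$. For the finitely many other indices, it follows because $\ell_k\to0$.

Consider such a $k$, large enough that $v\notin A_k$. The vector
$$e=\Big(\frac{h_k+\tau_k}{\eta_k},\,-\tau_k\Big)$$
satisfies $\langle a_k,e\rangle=h_k$ and $|e|\le3\ell_k$. Let $\xi$ be the fractional part of $\langle a_k,v\rangle/h_k$, and choose a sign $s=\pm1$ so that $\xi+s/4\in[\frac14,\frac34]$. Define
$$y=v+\tfrac s4e,\qquad y'=y-se,\qquad x_k=G(y),\qquad x_k'=G(y').$$

Both $y$ and $y'$ lie in $B_{3\ell_k}(v)$. Our choice of sign gives $G_k(y)=G_k(v)$, and the identity $S_k(t+1)=S_k(t)+1$ gives $G_k(y)-G_k(y')=s\tau_ka_k$. Using (11), we deduce
$$x_k-\bar x=(0,-s\tau_k/4)+o(\epsilon_k),$$
$$x_k-x_k'=(0,-s\tau_k)+s\tau_ka_k+o(\epsilon_k)=(s\epsilon_k,0)+o(\epsilon_k).$$
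On the other hand, Proposition 5.1 shows
$$\tfrac34\nabla f_v(x_k)+\tfrac14\nabla f_v(x'_k)=\tfrac34y+\tfrac14y'-v=0.$$
For large $k$ we therefore have $\Gamma f_v(x_k)\le2\epsilon_k$ and $\tau_k/5\le|x_k-\bar x|\le\tau_k$. Now (10) implies (8). $\Box$

## 6 Flatness that survives tilting

We can now prove the main negative results. We state them in the plane. Adding $\frac12(x_3^2+\dots+x_n^2)$ extends them to every dimension $n\ge2$.

Smooth staircases give the first result. It shows that Theorem 3.3 fails for a one-parameter family of pieces, and that Theorem 4.5 fails for $\mathcal C^\infty$ data.

**Theorem 6.1 (Strongly convex envelopes).** *Consider any $r\in\{2,3,\dots,\infty\}$, any $r$-gauge $\omega$, and any $\gamma\in(0,1)$. There is a strongly convex $\mathcal C^r$ envelope $f\colon\mathbf R^2\to\mathbf R$, with one parameter, having the following property. For all $v$ outside a set that meets each translate of $[0,1]^2$ in area at most $\gamma$, the function $f_v$ is Goldstein flat at its minimizer and satisfies (8) there.*

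**Proof.** Take $\beta_k=\gamma2^{-k-1}$. Let $S_k$ be the convolution of the floor function with a $\mathcal C^\infty$ probability density supported in $[-\beta_k/2,\beta_k/2]$. Choose $\nu_k$ satisfying (9) and
$$\nu_k\sup|S_k^{(i)}|\le2^{-k}\qquad\text{for }1\le i\le r_k-1.$$
Proposition 5.2 applies to every $v\notin\bigcup_kA_k$, and $\sum_k2\beta_k=\gamma$. It remains to check the structure of $f$.

For $1\le i\le r_k-1$, the $i$th derivative of $G_k$ has norm at most
$$\tau_kh_k^{-i}|a_k|^{i+1}\sup|S_k^{(i)}|\le2^{(i+1)/2}\,2^{-k}.$$
Hence $g$ is $\mathcal C^r$, and its gradient $G$ is $3$-Lipschitz. Its conjugate $f$ is consequently $\frac13$-strongly convex [13, Proposition 12.60].

Now define
$$F(x,\theta)=\theta x_1+\max_{t\in\mathbf R}\{tx_2-g(\theta,t)\}.$$
Since $\partial^2g/\partial y_2^2\ge1$, the maximizer $t$ is unique, and is a $\mathcal C^{r-1}$ function of $(x_2,\theta)$ by the implicit function theorem. The gradient
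$$\nabla F(x,\theta)=\Big(\theta,\ t,\ x_1-\frac{\partial g}{\partial y_1}(\theta,t)\Big)$$
is then $\mathcal C^{r-1}$, so $F$ is $\mathcal C^r$.

Finally, $f(x)=\max_{\theta\in\mathbf R}F(x,\theta)$, and the maximum is attained at the first coordinate of $\nabla f(x)$, which is locally bounded. Around each point we can therefore restrict $\theta$ to a compact interval, and rescale that interval to $[0,1]$. $\Box$

By Proposition 2.2(ii), no strongly convex function allows $\gamma=0$. Without strong convexity, we can eliminate the exceptional tilts altogether.

**Theorem 6.2 (Flatness under every tilt).** *There is a $\mathcal C^1$ convex function $f\colon\mathbf R^2\to\mathbf R$ such that, for every $v\in\mathbf R^2$, the function $f_v$ attains its minimum and is Goldstein flat at each minimizer.*

*Furthermore, given any $2$-gauge $\omega$, we can choose $f$ so that, for almost every $v$, the minimizer is unique and satisfies both quadratic growth (1) and property (8).*

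**Proof.** Take $r=2$ and $S_k=\lfloor\cdot\rfloor$. Choose any $\nu_k$ satisfying (9), and set $\beta_k=2^{-k}\nu_k$, so that $\beta_kh_k=2^{-k}\tau_k$. Fix any tilt $v$.

If the convex set $\operatorname{argmin}f_v=\partial g(v)$ is not a singleton, then each minimizer is a limit of other minimizers. The modulus vanishes at all of them, so flatness follows.

Suppose instead that $\partial g(v)=\{\bar x\}$. Then $G$ is continuous at $v$. No summand $\psi_j$ can have a kink at $v$, so each $G_j$ is constant near $v$. If $v$ lies in only finitely many of the sets $A_k$, then Proposition 5.2 gives (8), and hence flatness.

In the remaining case, $v\in A_k$ for infinitely many $k$. For each such $k$, one of the points $y=v\pm(0,\beta_kh_k)$ lies across a jump of $G_k$ from $v$. The second coordinate of every summand of $G$ is nondecreasing in $y_2$, and that of $G_k$ jumps by $\tau_k$. The points $x_k=G(y)$ therefore converge to $\bar x$ and satisfy
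$$|x_k-\bar x|\ge\tau_k,\qquad\Gamma f_v(x_k)\le|\nabla f_v(x_k)|=|y-v|=2^{-k}\tau_k.$$
Once again, $f_v$ is flat at $\bar x$.

For the last claim, $g$ is differentiable almost everywhere. Since $\sum_k\beta_k<\infty$, almost every $v$ also lies in only finitely many $A_k$. Thus (8) holds for almost every tilt, and Proposition 2.2(i) supplies (1). $\Box$

The exponent $2$ in Proposition 2.2(i) thus cannot be improved, even by an arbitrarily slowly growing factor.

We end with a consequence for Goldstein's idealized method [8], restarted as in [11]. At a point $x$ with current radius $\delta$, the method computes the shortest convex combination $y$ of subgradients at points of $B_\delta(x)$. If $|y|\le\delta$, it divides $\delta$ by ten. Otherwise it moves to $x-\delta y/|y|$.

**Corollary 6.3 (Slow progress under almost every tilt).** *There is a $\mathcal C^1$ convex function $f$ on $\mathbf R^2$ such that, for almost every $v$, the function $f_v$ grows quadratically at its minimizer and has the following property. From suitable starting points at arbitrarily small distances $t>0$ from the minimizer, and with any initial radius, the method needs at least $1/(t\log(1/t))$ moves to halve that distance.*

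**Proof.** Apply Theorem 6.2 with $\omega(t)=t^2\log(1/t)$, and use (8) to choose a starting point $x$ with $\Gamma f_v(x)\le\omega(t)/2$. The first move has length at most $\Gamma f_v(x)$, and later moves are no longer. Covering the distance $t/2$ therefore takes at least $t/\omega(t)$ moves. $\Box$

## A Appendix: Proof of Proposition 2.2

We use the theorem of Alexandrov and Mignot [13, Chapters 12 and 13]. At almost every interior point of its domain, a convex function has a second-order Taylor expansion, and its subgradients have the corresponding first-order expansion.

(i) If $f_v$ has a minimizer $\bar x$, then $\bar x\in\partial f^*(v)$. The boundary of the domain of $f^*$ is null. For almost every such $v$ there is therefore a constant $C>0$ with
$$f^*(v+u)\le f^*(v)+\langle\bar x,u\rangle+C|u|^2\qquad\text{for all small }u.$$
Substituting $u=(x-\bar x)/(2C)$ into the inequality $f(x)\ge\langle v+u,x\rangle-f^*(v+u)$ gives (1), with $\kappa=1/(4C)$.

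Let $L$ be a Lipschitz constant for $f_v$ on $B_3(\bar x)$. Suppose $|x-\bar x|<1$ and $\Gamma f_v(x)<\epsilon\le1$. Every subgradient $y$ of $f_v$ at a point of $B_\epsilon(x)$ satisfies
$$f_v(x)-f_v(\bar x)\le\langle y,x-\bar x\rangle+2L\epsilon.$$
Taking a convex combination of norm less than $\epsilon$, and letting $\epsilon\downarrow\Gamma f_v(x)$, shows $f_v(x)-f_v(\bar x)\le(1+2L)\Gamma f_v(x)$. The claim now follows from (1).

(ii) At almost every point $\bar x$, the subgradients of $f$ at nearby points $x$ have the form $\nabla f(\bar x)+H(x-\bar x)+o(|x-\bar x|)$, where $H$ is positive definite by strong convexity. For $v=\nabla f(\bar x)$, any convex combination of gradients of $f_v$ at points within distance $o(\tau)$ of $\bar x+\tau d$ then equals $\tau Hd+o(\tau)$. Thus $f_v$ is not flat at $\bar x$.

The Lipschitz map $\nabla f^*$ therefore sends the set of nonflat tilts onto a set of full measure. Lipschitz maps on $\mathbf R^n$ preserve null sets, so the claim follows. $\Box$

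## B Appendix: Proof of Lemma 4.3

The globally subanalytic sets form an o-minimal structure, and all sets and functions below belong to it. By definable choice [3, Chapter 6], there is a map $w(c,t)$ on the projection of $A$ such that $(c,t,w(c,t))\in A$.

The preparation theorem [12, 4] states that the domain of any globally subanalytic function of $(c,t)\in\mathbf R^s\times\mathbf R$ is covered by finitely many sets, on each of which the function has the form
$$a(c)\,|t-\vartheta(c)|^q\,u(c,t),\qquad\text{with }q\in\mathbf Q\text{ and }\tfrac12\le u\le2.$$
Apply it to each coordinate $w_i$. By $\mathcal C^1$ cell decomposition [3, Chapter 7], we can partition the projection of $A$ into finitely many cells, compatible with all these sets and with the graphs of the functions $\vartheta$, on each of which $w$ is $\mathcal C^1$. The fiber of a cell over $c$ is empty, a point, or an open interval. After refining, each derivative $\partial w_i/\partial t$ has constant sign on each cell with interval fibers, which gives monotonicity.

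Each interval omits the corresponding points $\vartheta(c)$. On its middle third, $|t-\vartheta(c)|$ therefore varies by a factor of at most $2$, and $|w_i|$ by a factor of at most $2^{|q|+2}$. Only finitely many cells and exponents occur, so one constant $K$ serves for every $c$. $\Box$
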